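\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\SLN}{\mathsf{SLN}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hra}{\hookrightarrow}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Write}{\mathsf{Write}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Get}{\mathsf{Get}}
\newcommand{\Put}{\mathsf{Put}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Col}{\mathsf{Col}}
\newcommand{\X}{\mathsf{X}}
\allowdisplaybreaks

\begin{document}

\title[Encoding $\Pi^0_1$ Arithmetic with Two Quantifiers]{Encoding $\Pi^0_1$ Arithmetic in Separation Logic with Two Quantifiers}
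\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ito and Tatsuta translated the $\Pi^0_1$ formulas of Peano arithmetic into $\SLN$, the first-order logic of the points-to predicate, $0$ and the successor function, preserving validity and non-validity. This paper gives polynomial-time translations that use only two quantifiers and no equality. Both prefixes $\exists\exists$ and $\exists\forall$ can be attained. For $\exists\forall$ the constant $0$ is unnecessary, and the successor can be replaced by any unary function whose orbits have unbounded size. Two quantifiers are optimal for $\SLN$: we determine the complexity of validity for every quantifier prefix, with and without $0$. Finally, we replace the numbers by an arbitrary infinite structure of finite signature. When equality and any number of quantifiers are allowed, a computable translation exists exactly when the structure is not finitely partitioned. In the remaining case validity is decidable.
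\end{abstract}

\maketitle

\section{Introduction}

Assertions about programs with pointer arithmetic mention both heaps and numbers, so it matters how much arithmetic a separation logic can contain and remain decidable. Ito and Tatsuta \cite{IT} showed that very little is already too much. Their logic $\SLN$ is first-order logic with equality, the one-field intuitionistic points-to predicate $\hra$, the constant $0$ and the successor $s$. Their representation theorem maps each $\Pi^0_1$ formula $A$ of Peano arithmetic ($\PA$) to a formula that is valid in $\SLN$ exactly when $A$ is valid in the standard model. That formula contains equality and $0$, its number of quantifiers grows with $A$, and its size may be exponential.

In this paper, we determine which of these resources the theorem needs. Our main result is that \emph{two quantifiers suffice, without equality, and the translation takes polynomial time} (Theorem~\ref{thm:main}). The prefix may be $\exists\exists$ or $\exists\forall$. For $\exists\forall$ we also remove $0$. The resulting sentence remains correct when $s$ is interpreted as any function whose orbits have unbounded size, whereas for all other functions no fixed number of quantifiers suffices (Theorem~\ref{thm:unary}).

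The technique is to store the search for a counterexample to $A$ in the heap, in place of the operation tables of \cite{IT}. Each stored step demands the next one, so a finite heap exists only if the search ends. Without $0$ and without assumptions on $s$, we can neither test a value for zero nor take its predecessor. We then represent the number $c$ by a pointer to the $c$-th step of the stored computation itself.

We prove matching upper bounds (Theorem~\ref{thm:prefix}). Validity in $\SLN$ is coNP-complete for nonempty universal prefixes, PSPACE-complete for the prefixes $\forall^k\exists$, and $\Pi^0_1$-complete for every other nonempty prefix. If $0$ is removed, the only change is that each purely existential prefix becomes decidable in polynomial time.

We then ask over which structures a representation theorem holds at all. A structure is finitely partitioned if it splits into finitely many parts such that exchanging any two elements of one part is an automorphism. Over an infinite structure of finite signature, validity is decidable if the structure is finitely partitioned. Otherwise all $\Pi^0_1$ formulas can be represented by $\exists^*\forall^*$ sentences with equality (Theorem~\ref{thm:dichotomy}). Thus any infinite linear order or group can take the place of the numbers.

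Several related boundaries are known for separation logic without arithmetic. The first-order logic of a two-field points-to predicate is undecidable \cite{CYO}. With one field, separation logic is decidable without the magic wand and undecidable with it \cite{BDL}. With one field and the magic wand, one quantified variable gives a PSPACE-complete logic \cite{DGLM}, and two give an undecidable one \cite{DD}.

With linear integer arithmetic, Reynolds, Iosif and Serban \cite{RIS} proved that $\exists^*\forall^*$ satisfiability is undecidable. Horbach, Voigt and Weidenbach \cite{HVW} strengthened this by an encoding of counter machines in universal Presburger arithmetic with a unary predicate, which they also carried out with two variables. These encodings use addition and order. For array logics, arithmetic on quantified indices is a known source of undecidability \cite{BMS}, and arrays have been treated as traces of counter automata \cite{HIV}. Section~\ref{sec:main} adapts this familiar layout of a run to a single finite heap.

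For general theories, the closest result we know is due to Echenim and Peltier \cite{EP}. They give a sufficient condition on a theory for the undecidability of entailments with inductive predicates and multi-field cells. Their use of two bounds to locate an element in an order reappears in Lemma~\ref{lem:interpret}. Lemmas~\ref{lem:ramsey} and~\ref{lem:minimal} are quantifier-free variants of configurations that Braunfeld and Laskowski \cite{BL} found in theories that are not purely monadic; related ideas go back to Shelah \cite{Sh}. The term ``finitely partitioned'' comes from \cite{HM}. Our final reduction from finite satisfiability follows \cite{CYO} and \cite[Section~6]{IT}.

Sections~\ref{sec:PA} and~\ref{sec:SLN} fix the definitions. Section~\ref{sec:main} gives the two-quantifier translations, and Section~\ref{sec:unary} removes $0$. Section~\ref{sec:prefix} classifies the prefixes, Section~\ref{sec:structures} treats arbitrary structures, and Section~\ref{sec:conclusion} lists open questions.

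\section{Peano arithmetic and counter machines}\label{sec:PA}

The language of $\PA$ has the symbols $0,s,+,\times,=,\le$. By $\sigma\models A$ we mean that $A$ holds in $\bN$ under the assignment $\sigma$, and $A$ is \emph{valid} if this is so for all $\sigma$. A \emph{$\Pi^0_1$ formula} has the form $\forall xB$, where all quantifiers of $B$ are of the form $\forall y\le t$ or $\exists y\le t$ with $y$ not in $t$. If its free variables are $z_0,\dots,z_{k-1}$, it is valid exactly when the closed $\Pi^0_1$ formula
\begin{equation}\label{eq:closure}
\forall w\,\forall z_0\le w\dots\forall z_{k-1}\le w\,\forall x\le w.\,B
\end{equation}
is true. The valid $\Pi^0_1$ formulas form a $\Pi^0_1$-complete set.

We use counter machines that visit their counters in cyclic order.

\begin{defi}[Machine]
A \emph{machine} is a triple $M=(m,r,\delta)$ with $m,r\ge1$, written in unary, and
\[
\delta:\{0,\dots,m-1\}\times\{0,1\}\to\{1,\dots,m\}\times\{-1,0,1\},
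\]
such that $\delta(q,b)=(q',d)$ implies $b+d\ge0$. Its \emph{run} on the input $(c_0,\dots,c_{r-1})\in\bN^r$ starts with $q_0=0$. As long as $q_n\ne m$, it continues by
\[
b_n=\min(c_n,1),\qquad (q_{n+1},d_n)=\delta(q_n,b_n),\qquad c_{n+r}=c_n+d_n.
\]
The machine \emph{halts at time $N$} if $q_N=m$.
\end{defi}

At time $n$ the counters hold $c_n,\dots,c_{n+r-1}$. The state $0$ is never entered again. The following lemma is routine programming.

\begin{lem}\label{lem:machine}
From a $\Pi^0_1$ formula $A$ with free variables $z_0,\dots,z_{k-1}$ one can compute in polynomial time a machine with $r\ge k$ that halts on $(\sigma(z_0),\dots,\sigma(z_{k-1}),0,\dots,0)$ if and only if $\sigma\not\models A$.
\end{lem}

\begin{proof}
Let $A\equiv\forall xB$, with bound variables renamed apart. We first build an ordinary counter program with increment and test-and-decrement instructions \cite{Min}. Clearing, copying, addition, multiplication and comparison are programs of fixed size with a fixed number of scratch counters. Reserve a counter for each variable and each occurrence of a subterm or subformula. Recursion on $B$, with one loop for each bounded quantifier, gives a terminating program with $O(|B|)$ instructions that evaluates $B$. The main loop tries $x=0,1,2,\dots$ and stops when $B$ is false.

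Number the counters $0,\dots,r-1$, starting with those of $z_0,\dots,z_{k-1}$. The machine has a state $(\ell,i)$ for each instruction $\ell$ and each $i<r$. In this state it executes $\ell$ if $\ell$ acts on counter $i$, and otherwise it keeps $\ell$ and takes $d=0$. In both cases $i$ becomes $i+1\bmod r$. A new state $0$ takes $d=0$ and leads to $(\ell_0,1\bmod r)$, where $\ell_0$ is the first instruction. The states of the stop instruction are merged into the state $m$.
\end{proof}

\section{Separation logic with numbers and with other structures}\label{sec:SLN}

A \emph{structure} $\cD$ for addresses and values will always have an infinite universe $D$ and a finite signature. The formulas of $\SL(\cD)$ are built by $\neg,\wedge,\vee,\exists,\forall$ from the atoms of $\cD$, including equations, and from atoms $t\hra u$. Implication is an abbreviation. A \emph{heap} is a partial function $h$ from $D$ to $D$ with finite domain. We put $\sigma,h\models t\hra u$ if $h(\sigma(t))$ is defined and equals $\sigma(u)$. The other clauses are classical, and quantifiers range over $D$. A formula is \emph{valid} if it holds for all $\sigma,h$, and \emph{satisfiable} if it holds for some $\sigma,h$.

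The logic $\SLN$ of \cite{IT} is $\SL(\bN,0,s)$. For a fixed number $n$, we abbreviate the term $s^n(t)$ by $t+n$, and $s^n(0)$ by $\overline n$. This notation does not add addition to the language.

The upper bound below is proved for $\SLN$ in \cite{IT}. A short argument gives it in general.

\begin{prop}\label{prop:upper}
If the first-order theory of $\cD$ is decidable, then validity in $\SL(\cD)$ is in $\Pi^0_1$.
\end{prop}

\begin{proof}
Let $A$ be closed. Obtain $A_n$ by replacing each $t\hra u$ with $\bigvee_{i<n}(t=v_i\wedge u=w_i)$, where the $v_i,w_i$ are fresh. Then $A$ holds in all heaps with $n$ cells exactly when $\cD$ satisfies $\forall\vec v\,\vec w\,(\bigwedge_{i<j<n}v_i\ne v_j\to A_n)$. This is decidable in $A$ and $n$, and validity says that it holds for all $n$.
\end{proof}

In particular, no computable translation into $\SLN$ preserves validity and non-validity for all $\Sigma^0_1$ formulas.

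\section{Translation from $\PA$ into $\SLN$ with two quantifiers}\label{sec:main}

Fix a machine $M=(m,r,\delta)$. We store $q_n$ at address $2n$ and $c_n$ at address $2n+1$. Counter values receive an offset that separates them from states, as table entries do in \cite{IT}. We write $[t]$ for $t+(m+1)$.

\begin{defi}
Let $t_0,\dots,t_{r-1}$ be terms without $x,y$. For $\delta(q,b)=(q',d)$, define
\begin{align*}
\Init&\equiv 0\hra0\wedge\textstyle\bigwedge_{i<r}\overline{2i+1}\hra[t_i],\\
\Test_{q,0}&\equiv x\hra\overline q\wedge x+1\hra[0],\\
\Test_{q,1}&\equiv x\hra\overline q\wedge\neg(x+1\hra[0]),\\
\Read_b&\equiv x+1\hra[y+b],\\
\Write_{q,b}&\equiv x+2\hra\overline{q'}\wedge x+(2r+1)\hra[y+(b+d)].
\end{align*}
With conjunctions over $q<m$ and $b\le1$, put
\begin{align*}
F_\exists&\equiv\forall x\exists y\,\bigl(\Init\wedge\textstyle\bigwedge_{q,b}(\Test_{q,b}\to\Read_b\wedge\Write_{q,b})\bigr),\\
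F_\forall&\equiv\forall x\forall y\,\bigl(\Init\wedge\textstyle\bigwedge_{q,b}(\Test_{q,b}\wedge\Read_b\to\Write_{q,b})\bigr).
\end{align*}
\end{defi}

Neither formula demands that the state $m$ occur. The next lemma shows that the finiteness of the heap does so.

\begin{lem}\label{lem:run}
For every $\sigma$ the following are equivalent.
\begin{enumerate}
\item $M$ halts on $(\sigma(t_0),\dots,\sigma(t_{r-1}))$.
\item $\sigma,h\models F_\exists$ for some $h$.
\item $\sigma,h\models F_\forall$ for some $h$.
\end{enumerate}
\end{lem}

\begin{proof}
(1)$\Rightarrow$(2). Let $M$ halt at time $N$. Let $h$ consist of the cells
\begin{equation}\label{eq:heap}
h(2n)=q_n\quad(n\le N),\qquad h(2j+1)=c_j+m+1\quad(j<N+r).
\end{equation}
Then $\Init$ holds. Fix a value of $x$. If no $\Test_{q,b}$ holds, any $y$ will do. If $\Test_{q,b}$ holds, then $h(x)=q<m$. Hence $x=2n$ with $n<N$, and $(q,b)=(q_n,b_n)$, so no other test holds. The value $y=c_n-b_n$ satisfies $\Read_b$. It also satisfies $\Write_{q,b}$, since $y+b_n+d_n=c_{n+r}$.

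(2)$\Rightarrow$(3). Keep the same heap. Suppose that $\Test_{q,b}\wedge\Read_b$ holds at $(x,y)$, and let $y'$ be the witness for $x$ in $F_\exists$. Then $\Read_b\wedge\Write_{q,b}$ holds at $(x,y')$. Since $h$ is a function, the two instances of $\Read_b$ give $y=y'$.

(3)$\Rightarrow$(1). Suppose that $M$ does not halt. We show by induction that $h$ satisfies the equations \eqref{eq:heap} for every $N$. For $N=0$ they are $\Init$. If they hold for $N$, then $\Test_{q_N,b_N}\wedge\Read_{b_N}$ holds at $x=2N$, $y=c_N-b_N$. So $\Write_{q_N,b_N}$ holds there, and it consists of the two additional equations for $N+1$. Hence the domain of $h$ is infinite, a contradiction.
\end{proof}

\begin{exa}
Let $m=2$, $r=1$, $\delta(0,b)=(1,1)$, $\delta(1,1)=(1,-1)$ and $\delta(1,0)=(2,0)$. On input $0$ the states are $0,1,1,2$ and the counter values are $0,1,0,0$. The heap \eqref{eq:heap} holds $0,3,1,4,1,3,2,3$ at the addresses $0,\dots,7$.
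\end{exa}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
From a $\Pi^0_1$ formula $A$ one can compute in polynomial time $\SLN$ formulas
\[
A^{\exists\exists}\equiv\exists x\exists y\,C_1,\qquad A^{\exists\forall}\equiv\exists x\forall y\,C_2,
\]
where $C_1,C_2$ contain neither quantifiers nor equality, such that for every $\sigma$,
\[
\sigma\models A\iff\sigma,h\models A^{\exists\exists}\text{ for all }h\iff\sigma,h\models A^{\exists\forall}\text{ for all }h.
\]
In particular, each of the two formulas is valid if and only if $A$ is valid. Moreover, $C_1$ can be taken to be the negation of a conjunction of definite Horn clauses with at most two premises each.
\end{thm}

\begin{proof}
Take the machine of Lemma~\ref{lem:machine}. Let $(t_0,\dots,t_{r-1})=(z_0,\dots,z_{k-1},0,\dots,0)$, and let $x,y$ be fresh. Let $C_1$ and $C_2$ be the negated matrices of $F_\forall$ and $F_\exists$. They have $O(m+r)$ atoms, each with $O(m+r)$ symbols. The equivalences follow from Lemma~\ref{lem:run}.

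For the last claim, consider the implications in $F_\forall$. If $b=1$, then $\Read_1$ implies the negative literal of $\Test_{q,1}$, so we delete that literal. If $b=0$, the premises force $y=0$, so we substitute $0$ for $y$, after which $\Read_0$ repeats a premise. In both cases two atomic premises remain. Splitting $\Write_{q,b}$ into its two atoms gives the Horn clauses.
\end{proof}

\section{Translation without the constant $0$}\label{sec:unary}

In this section $\cD=(D,s)$, where $s:D\to D$ is arbitrary. It need not be injective and it may have cycles. We write $p+n$ for $s^n(p)$ also when $p\in D$. The \emph{orbit} of $p$ is $\{p+n\mid n\in\bN\}$. We say that $\cD$ has \emph{unbounded orbits} if no natural number bounds the sizes of all orbits. The successor, the truncated predecessor and $n\mapsto\lfloor n/2\rfloor$ on $\bN$ are examples.

Fix a machine $M=(m,r,\delta)$ and its run on $(0,\dots,0)$. In this run $c_j\le j$ for all $j$, because $c_{j+r}\le c_j+1$. Each step occupies a block of three cells. The first cell holds the state as a forward distance. The second points to the block whose number is the counter value. The third points to the preceding block.

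\begin{defi}
Let $p\in D$ and $a_j=p+3j$. A heap $h$ \emph{stores the run from $p$ up to time $n$} if
\begin{enumerate}
\item[(a)] $h(a_j)=a_j+q_j$ for $j\le n$,
\item[(b)] $h(a_j+1)=a_{c_j}$ for $j<n+r$,
\item[(c)] $h(a_j)\ne a_j$ and $h(a_j+2)=a_{j-1}$ for $1\le j\le n$.
\end{enumerate}
\end{defi}

Among $a_0,\dots,a_n$, only $a_0$ points to itself, which provides a zero test. The third cells provide predecessors, and they also prevent the run from entering a block twice.

\begin{defi}
For $\delta(q,b)=(q',d)$, define
\begin{align*}
\Start(z)&\equiv z\hra z\wedge\textstyle\bigwedge_{i<r}z+(3i+1)\hra z,\\
\Get_0&\equiv x+1\hra y\wedge y\hra y,\\
\Get_1&\equiv x+1\hra y+3\wedge\neg(y+3\hra y+3)\wedge y+5\hra y,\\
\Put_{q,b}&\equiv x+3\hra x+(3+q')\wedge x+(3r+1)\hra y+3(b+d)\\
&\qquad\wedge\neg(x+3\hra x+3)\wedge x+5\hra x.
\end{align*}
With $q<m$ and $b\le1$, put
\begin{align*}
G_\forall&\equiv\exists z\forall x\forall y\,\bigl(\Start(z)\wedge\textstyle\bigwedge_{q,b}(x\hra x+q\wedge\Get_b\to\Put_{q,b})\bigr),\\
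G_\exists&\equiv\forall x\exists y\,\bigl((\Start(y)\vee\textstyle\bigvee_qx\hra x+q)\\
&\qquad\qquad\wedge\textstyle\bigwedge_q(x\hra x+q\to\bigvee_b(\Get_b\wedge\Put_{q,b}))\bigr).
\end{align*}
\end{defi}

The formula $\Start$ holds at $p$ exactly when the run is stored from $p$ up to time $0$. The next lemma describes one step. It does not assume that the addresses involved are distinct.

\begin{lem}\label{lem:step}
Let $h$ store the run from $p$ up to time $n$, let $q_n\ne m$, and let $x=a_n$.
\begin{enumerate}
\item $\Get_b$ holds if and only if $b=b_n$ and $y=a_{c_n-b_n}$.
\item For this $y$, $\Put_{q_n,b_n}$ holds if and only if $h$ stores the run from $p$ up to time $n+1$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $c=c_n$. By (b), $h(x+1)=a_c$. Since $c\le n$, conditions (a) and (c) show that $h(a_c)=a_c$ exactly when $c=0$. Hence $\Get_0$ says that $y=a_c$ and $c=0$. If $\Get_1$ holds, then $y+3=a_c$ and $c\ge1$, so
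\[
y=h(y+5)=h(a_c+2)=a_{c-1}.
\]
Conversely, if $c\ge1$, then $y=a_{c-1}$ satisfies $\Get_1$ by (c).

(2) We have $x+3=a_{n+1}$, $x+(3r+1)=a_{n+r}+1$ and $y+3(b_n+d_n)=a_{c_{n+r}}$. So the four conjuncts of $\Put_{q_n,b_n}$ are the new instances of (a), (b) and (c).
\end{proof}

\begin{lem}\label{lem:G}
Let $\cD$ have unbounded orbits. Each of $G_\forall$ and $G_\exists$ is satisfiable in $\SL(\cD)$ if and only if $M$ halts on $(0,\dots,0)$.
\end{lem}

\begin{proof}
Only-if-direction: Let $h$ satisfy one of the sentences. Then $\Start$ holds at some $p$. For $G_\exists$, this follows by taking $x$ outside the domain of $h$.

Suppose that $M$ does not halt. If the run is stored from $p$ up to time $n$, then $x\hra x+q_n$ holds at $x=a_n$. By Lemma~\ref{lem:step}(1), either sentence gives $\Put_{q_n,b_n}$ at $y=a_{c_n-b_n}$. By Lemma~\ref{lem:step}(2) and induction, the run is stored up to every time.

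Thus all $a_j$ lie in the finite domain of $h$. Choose $i<j$ with $a_i=a_j$ and $i$ least. If $i=0$, then $h(a_j)=a_j$, contrary to (c). If $i>0$, then $a_{i-1}=h(a_i+2)=h(a_j+2)=a_{j-1}$, contrary to the choice of $i$.

If-direction: Let $M$ halt at time $N$. Choose $p$ such that the elements $p+i$ for $i\le3(N+r)+m$ are distinct. Let $h$ consist of the cells prescribed by the equations in (a), (b) and (c) for $n=N$. The inequalities in (c) hold because $q_j\ne0$ for $j\ge1$. So $h$ stores the run from $p$ up to every time $n\le N$.

The cells $a_j+1$ and $a_j+2$ point to strictly earlier members of the sequence $p,p+1,\dots$. Hence, for $q<m$, the atom $x\hra x+q$ holds exactly when $x=a_n$ and $q=q_n$ for some $n<N$. For these $x$, Lemma~\ref{lem:step} verifies both sentences, with $z=p$ in $G_\forall$ and $y=a_{c_n-b_n}$ in $G_\exists$. For all other $x$ the implications are vacuous, and in $G_\exists$ we take $y=p$.
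\end{proof}

This yields a single translation that works for every unary function for which a bounded number of quantifiers can work.

\begin{thm}\label{thm:unary}
\leavevmode
\begin{enumerate}
\item From a $\Pi^0_1$ formula $A$ one can compute in polynomial time two prenex sentences, with prefixes $\exists\forall$ and $\forall\exists\exists$, that contain neither equality nor $0$. For every $\cD=(D,s)$ with unbounded orbits, each of them is valid in $\SL(\cD)$ if and only if $A$ is valid.
\item If $\cD=(D,s)$ does not have unbounded orbits, then for each $k$, validity in $\SL(\cD)$ is decidable for sentences with at most $k$ quantifiers.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Apply Lemma~\ref{lem:machine} to the closed formula \eqref{eq:closure}. Negate $G_\exists$ and $G_\forall$, and use Lemma~\ref{lem:G}.

(2) If every orbit has at most $B$ elements, then $s^{B+B!}=s^B$. Put the sentence in prenex form with variables among $x_1,\dots,x_k$, and reduce all exponents of $s$ below $B+B!$. Then put the matrix in disjunctive normal form without repetitions. The result belongs to a fixed finite set of sentences, so a finite table decides its validity.
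\end{proof}

\section{Complexity of validity for each quantifier prefix}\label{sec:prefix}

We now show that the prefixes obtained above are exactly the minimal undecidable ones over the natural numbers. The main point is that a formula with one bound variable can inspect only a bounded amount of information about each cell.

We use propositional linear temporal logic with past operators over $\omega$-words. Its satisfiability problem is in PSPACE \cite{SC,LPZ}. For an integer $e$, the formula $\X^e\alpha$ holds at position $p$ if $p+e\ge0$ and $\alpha$ holds at $p+e$. The formula $\Diamond\alpha$ says that $\alpha$ holds at some position, whether past, present or future.

\begin{lem}\label{lem:pspace}
Validity is in PSPACE for $\SLN$ formulas in which only one variable $x$ is quantified. The variable may be quantified repeatedly, and there may be any number of free variables.
\end{lem}

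\begin{proof}
It suffices to decide the satisfiability of such a formula $A$, and we may assume that $x$ is not free in it. Let $d$ be the largest exponent of $s$ in $A$. Let $C$ consist of $0$ and all terms and subterms of $A$ that do not contain $x$. Put $K=C\cup\{t'\mid t\in C\}$, where $t'$ is a new name, intended for the content of the cell $t$.

We use propositions $P_k,V_k$ for $k\in K$ and $R_e$ for $|e|\le d$. The $V_k$ and $R_e$ are called \emph{labels}. A word is \emph{good} if the following hold.
\begin{itemize}
\item Each $P_k$ holds at exactly one position $\pi(k)$. Also $\pi(0)=0$, and $\pi(s(t))=\pi(t)+1$ for $s(t)\in C$.
\item Each position has at most one label, and only finitely many positions have one.
\item If $p$ has the label $R_e$, then $p+e\ge0$ and $p\notin\pi(C)$.
\end{itemize}
A temporal formula of polynomial size expresses goodness. A good word determines an assignment with $\sigma(t)=\pi(t)$ for $t\in C$. It also determines a heap on the labelled positions: $h(p)=\pi(k)$ for the label $V_k$, and $h(p)=p+e$ for the label $R_e$. For $u\in C$, the formula
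\[
\Val_u\equiv\bigvee_k\bigl(V_k\wedge\Diamond(P_k\wedge P_u)\bigr)\vee\bigvee_e(R_e\wedge\X^eP_u)
\]
holds at $p$ exactly when $h(p)=\sigma(u)$. For $t,u\in C$, define
\begin{align*}
(t=u)^*&\equiv\Diamond(P_t\wedge P_u),\\
(x+a=u)^*\equiv(u=x+a)^*&\equiv\X^aP_u,\\
(t\hra u)^*&\equiv\Diamond(P_t\wedge\Val_u),\\
(x+a\hra u)^*&\equiv\X^a\Val_u,\\
(t\hra x+b)^*&\equiv\textstyle\bigvee_k\bigl(\Diamond(P_t\wedge V_k)\wedge\X^bP_k\bigr),\\
(x+a\hra x+b)^*&\equiv\X^aR_{b-a}\vee\textstyle\bigvee_k(\X^aV_k\wedge\X^bP_k).
\end{align*}
An atom $x+a=x+b$ is replaced by its truth value. The map commutes with the Boolean connectives, and sends $\exists x$ to $\Diamond$ and $\forall x$ to $\neg\Diamond\neg$. By induction on subformulas $B$, a good word satisfies $B^*$ at $p$ exactly when $\sigma[x:=p],h\models B$. The clause for $t\hra x+b$ is correct because $\pi(t)$ has no label $R_e$. So a good word satisfying $A^*$ yields a model of $A$.

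Conversely, let $\sigma,h\models A$. Delete every cell $p$ with $p\notin\sigma(C)$, $h(p)\notin\sigma(C)$ and $|h(p)-p|>d$. No atom of $A$ changes its truth value, whatever the value of $x$, so $A$ stays true. For $t\in C$ put $\pi(t)=\sigma(t)$, and let $\pi(t')$ be $h(\sigma(t))$ if this is defined and $0$ otherwise. Give each remaining cell $p$ one label, by the first rule that applies: $V_{t'}$ if $p=\sigma(t)$ for some $t\in C$; $V_u$ if $h(p)=\sigma(u)$ for some $u\in C$; and otherwise $R_{h(p)-p}$. This word is good and determines the reduced heap, so it satisfies $A^*$.
\end{proof}

The matching lower bound comes from machines whose counters hold single bits.

\begin{lem}\label{lem:hard}
Validity of equality-free $\SLN$ sentences is PSPACE-hard for the prefix $\exists$. For the prefix $\forall\exists$ it is PSPACE-hard even without $0$.
\end{lem}

\begin{proof}
Call a machine \emph{binary} if $\delta(q,b)=(q',d)$ implies $b+d\le1$. On the zero input, such a machine is a finite control that sweeps a circular tape of $r$ bits. Its halting problem is PSPACE-hard. Indeed, take a deterministic Turing machine that works on $r$ binary cells, and an input for it. A binary machine of polynomial size writes the input during its first sweep. It then simulates the Turing machine, keeping the control state, the head position and $n\bmod r$ in its own state. It halts on acceptance and loops on rejection.

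For a binary machine, take $t_0=\dots=t_{r-1}=0$ and put
\[
J\equiv\forall x\,\Bigl(\Init\wedge\bigwedge_{q,b}\bigl(x\hra\overline q\wedge\Read_b\to\Write_{q,b}\bigr)[y:=0]\Bigr).
\]
Let $J(z)$ be $J$ with the constant $0$ replaced by $z$ everywhere. If the machine halts, the heap \eqref{eq:heap} satisfies $J$, since $c_n=b_n$ throughout. Conversely, let $h$ satisfy $J(z)$ at $z=p$, and suppose that the machine does not halt. The induction of Lemma~\ref{lem:run} gives $h(p+2n)=p+q_n$ and $h(p+2n+1)=p+c_n+m+1$ for all $n$, which is impossible. So each of $\neg J$ and $\forall z\neg J(z)$ is valid exactly when the machine does not halt.
\end{proof}

\begin{thm}\label{thm:prefix}
Fix a nonempty word $w$ over $\{\forall,\exists\}$. Validity of prenex $\SLN$ sentences with prefix $w$ has the following complexity, whether or not equality is allowed.
\[
\begin{array}{l|l|l}
w&\text{with }0&\text{without }0\\\hline
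\forall^k\ (k\ge1)&\text{coNP-complete}&\text{coNP-complete}\\
\exists&\text{PSPACE-complete}&\text{in P}\\
\forall^k\exists\ (k\ge1)&\text{PSPACE-complete}&\text{PSPACE-complete}\\
\exists^k\ (k\ge2)&\Pi^0_1\text{-complete}&\text{in P}\\
\text{any other}&\Pi^0_1\text{-complete}&\Pi^0_1\text{-complete}
\end{array}
\]
\end{thm}

\begin{proof}
Adding vacuous quantifiers preserves lower bounds. Every word in the last row has $\exists\forall$ or $\forall\exists\exists$ as a subsequence. So the $\Pi^0_1$ entries follow from Theorems~\ref{thm:main} and~\ref{thm:unary} and Proposition~\ref{prop:upper}, since the theory of $(\bN,0,s)$ is decidable. The PSPACE entries follow from Lemmas~\ref{lem:pspace} and~\ref{lem:hard}.

For the first row, we show that quantifier-free satisfiability is NP-complete. The atoms $x+i\hra x$ behave as independent propositional variables, which gives hardness. For membership, guess the truth values of the points-to atoms. Under a given assignment, some heap realizes the guess exactly when the following hold for each true atom $t\hra u$:
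\begin{itemize}
\item $t=t'\to u=u'$ for each true atom $t'\hra u'$;
\item $t\ne t'\vee u\ne u'$ for each false atom $t'\hra u'$.
\end{itemize}
Substitute the guessed values and add these conditions. The result is a quantifier-free formula of Presburger arithmetic, whose satisfiability is in NP.

Finally, consider an $\exists^k$ sentence without $0$, and let $d$ be its largest exponent. Suppose it has witnesses in the empty heap. Given any heap, add to all witnesses one number that exceeds every allocated address. Equations keep their values and points-to atoms stay false. So the sentence is valid exactly when it holds in the empty heap. There we may shift the least witness to $0$, and shrink to $d+1$ every larger gap between consecutive witnesses, without changing any atom. It therefore suffices to try witnesses up to $k(d+1)$, which takes polynomial time for fixed $k$.
\end{proof}

\section{Translation over arbitrary structures}\label{sec:structures}

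Let $\cD$ be an infinite structure of finite signature. Its \emph{basic relations} are its relations and the graphs of its functions and constants.

\begin{defi}
Write $a\sim b$ if $a=b$ or the transposition $(a\,b)$ is an automorphism of $\cD$. This is an equivalence relation, since $(a\,c)=(a\,b)(b\,c)(a\,b)$ for distinct $a,b,c$. We call $\cD$ \emph{finitely partitioned} if $\sim$ has finitely many classes.
\end{defi}

We use two classical facts about first-order logic.
\begin{enumerate}
\item[(F1)] Finite satisfiability is decidable for sentences with equality, unary predicates and one unary function symbol; see \cite{Rab} and \cite[Chapter~7]{BGG}.
\item[(F2)] Finite satisfiability is $\Sigma^0_1$-complete for $\forall^3\exists^*$ sentences with one binary predicate and no equality or function symbols, since they form a conservative reduction class \cite[Chapter~3]{BGG}.
\end{enumerate}

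\begin{lem}\label{lem:decidable}
If $\cD$ is finitely partitioned, validity in $\SL(\cD)$ is decidable.
\end{lem}

\begin{proof}
Let $D_1,\dots,D_n$ be the classes. Suppose that two tuples satisfy the same equalities and have corresponding entries in the same classes. Then a product of transpositions within classes maps one to the other. Hence each basic relation is a fixed Boolean combination of equalities and predicates $D_i(x)$. After unnesting terms, we can thus rewrite any sentence as a sentence $A$ over $=,\hra,D_1,\dots,D_n$. Let $\rho\ge1$ bound its quantifier rank.

Call an element \emph{isolated} if it is in neither the domain nor the range of the heap. By the Ehrenfeucht--Fra\"iss\'e game, the truth of $A$ does not change when we add or remove isolated elements of a class, provided that the class has at least $\rho$ of them before and after. So $A$ is satisfiable in $\SL(\cD)$ exactly when it has a finite model in which:
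\begin{itemize}
\item $\hra$ is a partial function and the $D_i$ partition the universe;
\item each class that is finite in $\cD$ has its actual size;
\item each other class has at least $\rho$ isolated elements.
\end{itemize}
These conditions are first-order. Replace $x\hra y$ by $U(x)\wedge f(x)=y$, with new symbols $U$ and $f$, and apply (F1).
\end{proof}

For the converse, we look for a configuration in $\cD$ that ties two cells together, so that they act as one cell with two fields.

\begin{defi}[Pattern]
A \emph{pattern} of arity $k\ge1$ is a set $\Theta\subseteq\bQ^k$ in which membership depends only on the order type of a tuple, that is, on the relations $<$ and $=$ between its entries. It is \emph{trivial} if it is $\emptyset$ or $\bQ^k$.

We say that $\cD$ \emph{realizes} $\Theta$ if there is a quantifier-free formula $\varphi$ of $\cD$, in $k+l$ variables for some $l$, with the following property. For every $n$ there are pairwise distinct elements $e^j_i$ ($1\le j\le k$, $0\le i<n$) and $p_1,\dots,p_l$ such that, for all $i_1,\dots,i_k<n$,
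\[
\cD\models\varphi(e^1_{i_1},\dots,e^k_{i_k},\vec p)\iff(i_1,\dots,i_k)\in\Theta.
\]
We call $i$ the \emph{row} of $e^j_i$, and $\vec p$ the \emph{parameters}.
\end{defi}

The realized patterns are closed under complement and under permutation of coordinates.

\begin{lem}\label{lem:ramsey}
If $\cD$ is not finitely partitioned, it realizes a nontrivial pattern.
\end{lem}

\begin{proof}
Take pairwise inequivalent elements $a_0,a_1,\dots$. For $i<j$, the transposition $(a_i\,a_j)$ moves some tuple out of a basic relation. Let $\vec c_{ij}$ list, without repetition, the entries of that tuple other than $a_i,a_j$. Then some atomic formula $\varphi(x,y,\vec z)$, in which $x$ or $y$ may be absent, satisfies
\begin{equation}\label{eq:swap}
\cD\models\varphi(a_i,a_j,\vec c_{ij})\wedge\neg\varphi(a_j,a_i,\vec c_{ij}).
\end{equation}
Only finitely many formulas arise, since the signature is finite. By Ramsey's theorem we may assume that $\varphi$ is the same for all $i<j$. By a second application, we may assume that $\varphi(a_{i'},a_{j'},\vec c_{ij})$ has the same truth value $\varepsilon$ for all $i<j<i'<j'$.

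Consider the tuples $(a_{2n},a_{2n+1},\vec c_{2n,2n+1})$. None of them has a repeated entry. Pass to an infinite subsequence on which each coordinate is constant or injective. An element then occurs only finitely often in the injective coordinates. So we can thin out further until different tuples share no entries in these coordinates. After reordering $\vec z$, the $i$-th remaining tuple is $(e^1_i,\dots,e^k_i,\vec p)$, where $k\ge2$ and all the $e^j_i$ and parameters are distinct.

Let $\varphi'(x,y,\vec z)\equiv\varphi(y,x,\vec z)$. Colour each set $\{n_1<\dots<n_k\}$ by the truth values of $\varphi$ and $\varphi'$ at $(e^1_{n_{g(1)}},\dots,e^k_{n_{g(k)}},\vec p)$, for all maps $g$ from $\{1,\dots,k\}$ to itself. Restrict to an infinite homogeneous set and renumber. Any set of at most $k$ rows extends to a set of $k$ rows by adding larger ones, so these truth values now depend only on the order type of the rows. Hence $\varphi$ and $\varphi'$ realize patterns $\Theta$ and $\Theta'$.

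By \eqref{eq:swap}, the tuple $(0,\dots,0)$ is in $\Theta$ and not in $\Theta'$. The statements
\[
(1,2,0,\dots,0)\in\Theta\qquad\text{and}\qquad(2,1,0,\dots,0)\in\Theta'
\]
both have the form $\varphi(a_{i'},a_{j'},\vec c_{ij})$ with $i<j<i'<j'$, so both have the value $\varepsilon$. Thus $\Theta$ is nontrivial if $\varepsilon$ is false, and $\Theta'$ is nontrivial if $\varepsilon$ is true.
\end{proof}

The next lemma reduces all nontrivial patterns to two kinds.

\begin{lem}\label{lem:minimal}
If $\cD$ realizes a nontrivial pattern, then it realizes the \emph{diagonal} $\{(i,\dots,i)\mid i\in\bQ\}$ of some arity $k\ge2$, or the \emph{order} $\{(i,j)\mid i\le j\}$.
\end{lem}

\begin{proof}
Let $\Theta$ be a nontrivial realized pattern of least arity $k$. Then $k\ge2$. If $k=2$, then $\Theta$ is one of $=,\ne,<,>,\le,\ge$, and the closure properties give the claim. Assume $k\ge3$.

Let $\vec u\in\bQ^k$ be a nonconstant tuple, let $v$ be one of its entries, and let $S=\{j\mid u_j=v\}$. Choose an open interval $I$ around $v$ that contains no other value of $\vec u$. Let the coordinates in $S$ vary over $I$, and keep the others fixed. Membership in $\Theta$ then depends only on the order type of the varying coordinates, so it defines a pattern $\Theta_S$ of arity $|S|<k$.

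This pattern is realized. Given $n$, embed $n$ points of $I$ and the values $u_j$ ($j\notin S$) in $\{0,\dots,n+k-1\}$, preserving order. In a realization of $\Theta$ with $n+k$ rows, treat the elements selected by the fixed coordinates as further parameters. By minimality, $\Theta_S$ is trivial. So we can break the ties in $S$ in any way without changing membership in $\Theta$.

By repeating this, every nonconstant tuple has the same membership as some tuple without ties. Two strict orderings of the coordinates that differ by an adjacent transposition arise from one tuple with a single tie. That tuple is nonconstant because $k\ge3$. Hence all tuples without ties have the same membership, and so do all nonconstant tuples. Therefore $\Theta$ is the diagonal or its complement.
\end{proof}

To use a pattern, the heap must mark the elements that realize it while leaving their contents free for data. We mark an element by a forked path that points to it. For $\gamma\in\bN$, put
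\begin{align*}
\Col_\gamma(x,v)\equiv{}&x\hra v\wedge v\hra v\wedge x\ne v\wedge\exists u\,u'\,w_0\dots w_\gamma\\
&\bigl(u\ne u'\wedge u\hra w_\gamma\wedge u'\hra w_\gamma\wedge\textstyle\bigwedge_{i<\gamma}w_{i+1}\hra w_i\wedge w_0\hra x\bigr),
\end{align*}
and $\Col_\gamma(x)\equiv\exists v\,\Col_\gamma(x,v)$.

\begin{lem}\label{lem:colour}
Let $X\subseteq D$ be finite. Give each $x\in X$ a \emph{colour} $\chi(x)\in\bN$ and a \emph{target} $g(x)\in D\setminus X$. There is a heap in which $\Col_\gamma(x,v)$ holds exactly when $x\in X$, $\gamma=\chi(x)$ and $v=g(x)$.
\end{lem}

\begin{proof}
Let each target point to itself, and let each $x\in X$ point to $g(x)$. For each $x\in X$, take fresh elements $u,u',w_0,\dots,w_{\chi(x)}$ and link them as in $\Col_{\chi(x)}$. The targets are the only cells that point to themselves. So the first three conjuncts of $\Col_\gamma(x,v)$ say that $x\in X$ and $v=g(x)$. Among the cells from which $x$ is reachable, only $w_{\chi(x)}$ has two predecessors, and it reaches $x$ in exactly $\chi(x)+1$ steps. So the last conjunct says that $\gamma=\chi(x)$.
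\end{proof}

We can now store arbitrary finite binary relations in a heap.

\begin{lem}\label{lem:interpret}
If $\cD$ is not finitely partitioned, there are existential formulas $E_0(v,w)$ and $E_1(v,w)$ of $\SL(\cD)$ with the following properties.
\begin{enumerate}
\item In every heap they define finite relations.
\item For every finite set $U$ and all $R_0,R_1\subseteq U^2$, there are an injection of $U$ into $D$ and a heap in which $E_0,E_1$ define the images of $R_0,R_1$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:ramsey} and~\ref{lem:minimal}, some $\varphi$ with $l$ parameters realizes a diagonal or the order. In both cases below, $E_b(v,w)$ implies $v\hra v\wedge w\hra w$, which gives (1).

For (2), list the triples $(b,v,w)$ with $(v,w)\in R_b$ as $(b_i,v_i,w_i)$, $i<n$. Take a realization with $3n$ rows, and identify $U$ with a subset of $D$ disjoint from its elements and parameters. We specify colours and targets and apply Lemma~\ref{lem:colour}. Unspecified targets are fresh elements.

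Case 1. $\varphi$ realizes the diagonal of arity $k$. Put
\[
E_b(v,w)\equiv\exists x_1\dots x_{k+l}\Bigl(\varphi(\vec x)\wedge\Col_b(x_1,v)\wedge\Col_2(x_2,w)\wedge\bigwedge_{j=3}^{k+l}\Col_j(x_j)\Bigr).
\]
For $i<n$, give $e^1_i$ the colour $b_i$ and the target $v_i$. Give $e^2_i$ the colour $2$ and the target $w_i$. Give $e^j_i$ the colour $j$ for $j\ge3$, and give $p_j$ the colour $k+j$. The colours force $\vec x=(e^1_{i_1},\dots,e^k_{i_k},\vec p)$, and then $\varphi$ says that $i_1=\dots=i_k$. So $E_b(v,w)$ holds exactly when $(b,v,w)$ is a listed triple.

Case 2. $\varphi$ realizes the order. Put
\begin{align*}
E_b(v,w)\equiv\exists x\,x'\,u\,u'\,o\,\vec y\,\bigl(&\Col_b(x,v)\wedge\Col_2(x',w)\wedge\Col_3(u,o)\wedge\Col_3(u',o)\\
&\wedge\textstyle\bigwedge_{j=1}^{l}\Col_{3+j}(y_j)\wedge\varphi(u,x,\vec y)\wedge\varphi(u,x',\vec y)\\
&\wedge\neg\varphi(u',x,\vec y)\wedge\neg\varphi(u',x',\vec y)\bigr).
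\end{align*}
For $i<n$, give $e^2_{3i}$ the colour $b_i$ and the target $v_i$. Give $e^2_{3i+1}$ the colour $2$ and the target $w_i$. Give both $e^1_{3i}$ and $e^1_{3i+2}$ the colour $3$ and a common fresh target $o_i$. Give $p_j$ the colour $3+j$.

The colours force $\vec y=\vec p$ and $u,u'\in\{e^1_{3i},e^1_{3i+2}\}$ for one $i$. The four literals in $\varphi$ say that the rows of $x$ and $x'$ are at least the row of $u$ and less than the row of $u'$. Given the colours of $x$ and $x'$, this happens exactly when $u=e^1_{3i}$, $u'=e^1_{3i+2}$, $x=e^2_{3i}$ and $x'=e^2_{3i+1}$. Again $E_b(v,w)$ holds exactly for the listed triples.
\end{proof}

\begin{thm}\label{thm:dichotomy}
Let $\cD$ be an infinite structure of finite signature.
\begin{enumerate}
\item If $\cD$ is finitely partitioned, validity in $\SL(\cD)$ is decidable.
\item Otherwise there are a number $k$ and a computable map from $\Pi^0_1$ formulas $A$ to $\exists^k\forall^*$ sentences $A^{\cD}$ such that $A$ is valid if and only if $A^{\cD}$ is valid in $\SL(\cD)$. If moreover the theory of $\cD$ is decidable, validity in $\SL(\cD)$ is $\Pi^0_1$-complete.
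\end{enumerate}
\end{thm}

\begin{proof}
Part (1) is Lemma~\ref{lem:decidable}. For (2), use (F2) to compute a sentence $\psi\equiv\forall x_1x_2x_3\exists\vec y\,\theta$ that has a finite model exactly when $A$ is not valid. Here $\theta$ is quantifier-free and in negation normal form, with one binary predicate $P$. Obtain $\theta^*$ by replacing positive literals $P(v,w)$ with $E_1(v,w)$, and negative literals $\neg P(v,w)$ with $E_0(v,w)$. Put $V(v)\equiv E_0(v,v)\vee E_1(v,v)$. Let $\Psi$ be the conjunction of
\begin{gather*}
\exists v\,V(v),\qquad\forall vw\,\neg\bigl(E_0(v,w)\wedge E_1(v,w)\bigr),\\
\forall x_1x_2x_3\Bigl(\bigwedge_iV(x_i)\to\exists\vec y\,\bigl(\bigwedge_jV(y_j)\wedge\theta^*\bigr)\Bigr).
\end{gather*}

If $(U,R)$ is a finite model of $\psi$, then Lemma~\ref{lem:interpret}(2) with $R_1=R$ and $R_0=U^2\setminus R$ gives a heap satisfying $\Psi$. Conversely, let a heap satisfy $\Psi$. Then $V$ defines a finite nonempty set. Interpret $P$ on this set by $E_1$. Since $E_0$ implies $\neg P$ there, $\theta^*$ implies $\theta$, and we obtain a finite model of $\psi$.

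The formulas $E_0,E_1,V$ are existential. So $\Psi$ has a $\forall^k\exists^*$ prenex form, with $k$ independent of $\psi$. Let $A^{\cD}$ be its negation. The last claim follows from Proposition~\ref{prop:upper}.
\end{proof}

\begin{exa}
The natural numbers with finitely many constants, unary predicates and congruences modulo fixed positive numbers fall under (1). Infinite linear orders and infinite groups fall under (2), since no transposition is an automorphism of them.

Let $s$ exchange $2n$ and $2n+1$ for every $n$. The classes of $\sim$ are these pairs, so $(\bN,s)$ falls under (2). By Theorem~\ref{thm:unary}(2), however, no computable translation into its logic has a bounded number of quantifiers. Hence the block $\forall^*$ in Theorem~\ref{thm:dichotomy} cannot be bounded in general.
\end{exa}

\section{Conclusion}\label{sec:conclusion}

The representation theorem of Ito and Tatsuta holds with two quantifiers, without equality and without $0$, by a polynomial-time translation. One quantifier is not enough for $\SLN$. The minimal undecidable prefixes are $\exists\exists$ and $\exists\forall$ when $0$ is present, and $\exists\forall$ and $\forall\exists\exists$ when it is absent. For the $\exists\forall$ translation, the only property of the successor that matters is that its orbits are unbounded. With equality and no bound on the number of quantifiers, the theorem holds over an infinite structure of finite signature exactly when that structure is not finitely partitioned.

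We leave two questions open. The first is whether the Horn clauses in Theorem~\ref{thm:main} can be restricted to one premise. The second is whether the number $k$ in Theorem~\ref{thm:dichotomy} can be chosen independently of the structure.

\end{document}
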